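# A Short Proof of Exponential Convergence for Gradient-based Cooperative Control with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar, Mendez Gonzalez and Werner (2023) showed that a linear matrix inequality (LMI) certifies exponential convergence for a network of linear parameter varying (LPV) vehicles driven by gradients with multiplicative noise. Their proof imports its difficult step, an exponentially weighted integral quadratic constraint (α-IQC) for noncausal Zames–Falb multipliers. This paper proves the theorem, including that step, from the definitions. The gap between two tangent paraboloids gives an inequality of Young type, and one integration of it over a square gives the α-IQC. The reduction to a single agent and the local theorem for quasi-LPV (qLPV) vehicles are also proved. One misprint in the original multiplier parameterization is corrected, and an example shows that a correction is necessary.

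## 1. Introduction

In cooperative source-seeking, vehicles use measured gradients to move as a formation towards the minimum of a field. The closed loop consists of a linear, possibly parameter varying, system in feedback with the gradient of a strongly convex function. Datar et al. (2023, Theorem 6) certify its convergence rate under multiplicative noise by an LMI. Their dissipation argument is short because it quotes the α-IQC of Datar and Werner (2021). A simpler proof must therefore simplify this constraint, which is at once vector valued, noncausal, exponentially weighted and valid on every finite horizon.

Several routes to such constraints are known. Zames and Falb (1968) compare a signal with its time shifts through an area inequality and reach slope-restricted nonlinearities by a loop transformation. Turner (2021) gives a simple account of this in the scalar, unweighted, infinite-horizon case. Hu and Seiler (2016) treat exponential weights in continuous time, and Freeman (2018) admits noncausal multipliers. The closest proof, that of Datar and Werner (2021), starts from a known interpolation inequality. It derives a weighted shift inequality for signals extended by zero, with a weight depending on the sign of the shift, and then averages over shifts.

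In discrete time, Lessard et al. (2016) obtain causal constraints by telescoping, Michalowsky et al. (2021) use doubly hyperdominant matrices, and Scherer (2022) uses dissipation inequalities for a convex function and its conjugate. Van Scoy and Lessard (2022) and Pasechnyuk-Vilensky and Takáč (2026) take nonnegative combinations of interpolation inequalities, which is also the principle used here. (The descriptions of Freeman, of Datar and Werner, and of Scherer are from memory.)

The contributions of this paper are as follows.

1. All the convexity needed is put into one inequality, $v(a)^\top w(b)\le F(a)+G(b)$ with $F,G\ge0$. It is proved by completing one square (Lemma 1).
2. The α-IQC follows from a single estimate (Theorem 3). Since $a$ and $b$ are separated, the weight, the finite horizon and both halves of the multiplier are handled together. There is no shift inequality, extension of signals, inverse nonlinearity, conjugate function or theory of hyperdominant matrices.
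3. The three analysis results of Datar et al. (2023) follow with the same LMIs, rates and constants (Section 4). The proofs in Sections 3 and 4 use only calculus and linear algebra.

The ingredients are classical, and what is offered is their arrangement. Lemma 1 is a form of the interpolation inequality (Nesterov, 2004, Theorem 2.1.5; Taylor et al., 2017), whose usual proof also compares upper and lower bounds. Its function $G$ is the one telescoped by Lessard et al. (2016). The integration follows the pattern of Schur's test for integral operators. The dissipation, decomposition and exit-time arguments of Section 4 are those of Datar et al. (2023) in condensed form.

### Notation

Norms are Euclidean, $(a,b)$ denotes a stacked column when it is used as a vector, and $\operatorname{cond}$ is the condition number. For $0<m\le L$, the class $\mathcal S(m,L)$ consists of the $C^1$ functions with

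$$m\|a-b\|^2\le(\nabla f(a)-\nabla f(b))^\top(a-b)\le L\|a-b\|^2\quad\text{for all }a,b. \tag{1}$$

Trajectories are locally absolutely continuous and satisfy their differential equations almost everywhere.

## 2. Problem Setup

Each of $N$ vehicles has a position $y_i\in\mathbb R^d$, a state $\eta_i=(x_i,q_i,p_i)$ and dynamics

$$\begin{aligned}
\dot x_i&=A(\rho_i)x_i+B_q(\rho_i)q_i+B_p(\rho_i)p_i, & y_i&=C(\rho_i)x_i,\\
\dot q_i&=p_i, & \dot p_i&=-k_dp_i-k_p(u_i+e_i).
\end{aligned}$$

The parameter $\rho_i(t)$ ranges over a compact set $\mathcal P$. As is implicit in the original, $C$ is bounded on $\mathcal P$. Stacking the agents and closing the loop gives

$$\dot\eta=\hat A_G(\rho)\eta+\hat B_G(\rho)(u+e),\qquad y=\hat C_G(\rho)\eta,\qquad u=\nabla f(y), \tag{2}$$

where the matrices have one diagonal block per agent. In source-seeking, $f$ is a formation potential plus the field values at the informed agents. Here it is any member of $\mathcal S(m,L)$, and $y_*$ is its minimizer.

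**Assumption 1.** There is $\eta_*$ with $\hat A_G(\rho)\eta_*=0$ and $\hat C_G(\rho)\eta_*=y_*$ for all $\rho\in\mathcal P^N$.

**Assumption 2.** For some $\delta\ge0$, the noise satisfies $\|e(t)\|\le\delta\|u(t)\|$ for all $t$.

These follow from Assumptions 3 and 4 of Datar et al. (2023).

**Problem 1.** Show directly that the LMI of Datar et al. (2023), stated as (10) below, forces $y(t)\to y_*$ at rate $\alpha$.

## 3. Supporting Results

### 3.1 A Young inequality for $f$

**Lemma 1.** *Let $f\in\mathcal S(m,L)$ with $\nabla f(0)=0$, and put*

$$v(a)=\nabla f(a)-ma,\qquad w(b)=Lb-\nabla f(b).$$

*There are continuous functions $F,G\ge0$ such that*

$$v(a)^\top w(b)\le F(a)+G(b)\quad\text{for all }a,b,\quad\text{with equality if }a=b. \tag{3}$$

*Proof.* Integrating (1) along segments gives $\ell_a\le f\le U_b$ for the tangent paraboloids

$$\begin{aligned}
\ell_a(x)&=f(a)+\nabla f(a)^\top(x-a)+\tfrac m2\|x-a\|^2,\\
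U_b(x)&=f(b)+\nabla f(b)^\top(x-b)+\tfrac L2\|x-b\|^2 .
\end{aligned}$$

If $m=L$, then $f=\ell_0$, so $v=w=0$ and we take $F=G=0$. Otherwise consider the scaled gap

$$D(a,b)=(L-m)\min_x\big(U_b(x)-\ell_a(x)\big).$$

It is nonnegative, and $D(a,a)=0$ because $U_a$ and $\ell_a$ touch at $a$. Since

$$U_b(x)-\ell_a(x)=\tfrac{L-m}2\|x\|^2-(v(a)+w(b))^\top x+U_b(0)-\ell_a(0),$$

completing the square gives

$$D(a,b)=(L-m)\big(U_b(0)-\ell_a(0)\big)-\tfrac12\|v(a)+w(b)\|^2 .$$

The only term involving both $a$ and $b$ is $-v(a)^\top w(b)$. As $v(0)=w(0)=0$ and $D(0,0)=0$, it follows that

$$D(a,b)=D(a,0)+D(0,b)-v(a)^\top w(b).$$

Take $F(a)=D(a,0)$ and $G(b)=D(0,b)$. $\square$

### 3.2 Zames–Falb α-IQCs

Fix an order $\nu\ge1$. Let $A_\nu\in\mathbb R^{\nu\times\nu}$ have $-1$ on the diagonal, $1$ on the subdiagonal and zeros elsewhere, and let $B_\nu=(1,0,\dots,0)$. The filter $\Pi$ starts from rest and maps $\tilde y=y-y_*$ and $u$ to $z=(v,\zeta_v,w,\zeta_w)$, where

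$$\begin{aligned}
v&=u-m\tilde y, & \dot\zeta_v&=((A_\nu-2\alpha I)\otimes I)\zeta_v+(B_\nu\otimes I)v,\\
w&=L\tilde y-u, & \dot\zeta_w&=((A_\nu-2\alpha I)\otimes I)\zeta_w+(B_\nu\otimes I)w.
\end{aligned} \tag{4}$$

Let $R=\operatorname{diag}(1/\sqrt{k!})_{k=0}^{\nu-1}$, and let $(\tilde A,\tilde B,\tilde C,\tilde D)$ be a minimal realization of

$$\Psi(s)=(s+1)^{1-\nu}\,[\,1\ \ s\ \ \cdots\ \ s^{\nu-1}\,]^\top .$$

The set $\mathbb P$, a parameterization going back to Veenman et al. (2016), consists of the matrices

$$P=\begin{bmatrix}0&0&H&-P_3\\0&0&-P_1^\top&0\\H&-P_1&0&0\\-P_3^\top&0&0&0\end{bmatrix}.$$

Here the scalar $H$ and the rows $P_i=[P_{i,0}\ \cdots\ P_{i,\nu-1}]$, $i=1,3$, satisfy

$$H+(P_1+P_3)A_\nu^{-1}B_\nu\ge0 \tag{5}$$

and, for some symmetric $\mathcal X_i$,

$$\begin{bmatrix}I&0\\ \tilde A&\tilde B\\ R\tilde C&R\tilde D\end{bmatrix}^{\!\top}
\begin{bmatrix}0&\mathcal X_i&0\\ \mathcal X_i&0&0\\0&0&\operatorname{diag}(P_i)\end{bmatrix}
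\begin{bmatrix}I&0\\ \tilde A&\tilde B\\ R\tilde C&R\tilde D\end{bmatrix}\succ0. \tag{6}$$

**Remark 1.** In the appendix of Datar et al. (2023), the first entry of $\Psi$ is printed as $1$, without the common denominator. This is a misprint: read literally, it makes their theorem false (see the Appendix).

The next lemma records what (5) and (6) are designed to express.

**Lemma 2.** *For $P\in\mathbb P$, the functions $h_i(\tau)=P_ie^{A_\nu\tau}B_\nu$ are nonnegative on $[0,\infty)$, and $\int_0^\infty(h_1+h_3)\le H$.*

*Proof.* The integral bound is (5), since $\int_0^\infty e^{A_\nu\tau}d\tau=-A_\nu^{-1}$. For the sign, evaluate the Hermitian form (6) at $(x,1)$, where $x=(j\omega I-\tilde A)^{-1}\tilde B$ and $\omega=\sqrt\tau$. The terms containing $\mathcal X_i$ cancel because $\tilde Ax+\tilde B=j\omega x$. What remains is

$$(1+\tau)^{1-\nu}\sum_kP_{i,k}\frac{\tau^k}{k!}>0,$$

and $h_i(\tau)=e^{-\tau}\sum_kP_{i,k}\tau^k/k!$. $\square$

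**Theorem 3** (the α-IQC of Datar and Werner, 2021). *Let $f\in\mathcal S(m,L)$, $P\in\mathbb P$ and $\alpha\ge0$. If $y$ is continuous on $[0,T]$ and $u=\nabla f(y)$, then*

$$J:=\int_0^Te^{2\alpha t}z^\top(P\otimes I)z\,dt\ge0 .$$

*Proof.* Translate so that $y_*=0$. The signals $v,w$ in (4) are then the functions of Lemma 1 evaluated along $y$. Put $h(\tau)=h_3(\tau)$ for $\tau\ge0$ and $h(\tau)=h_1(-\tau)$ for $\tau<0$. By Lemma 2, $h\ge0$ and $\int_{\mathbb R}h\le H$.

Solving (4) by variation of constants gives

$$\tfrac12e^{2\alpha t}z^\top(P\otimes I)z=He^{2\alpha t}v(t)^\top w(t)-\int_0^te^{2\alpha s}\big[h_3(t-s)v(t)^\top w(s)+h_1(t-s)v(s)^\top w(t)\big]ds .$$

Integrate in $t$, and exchange the names $s$ and $t$ in the $h_1$ term. The two triangles of integration join into a square:

$$\tfrac12J=H\int_0^Te^{2\alpha t}v(t)^\top w(t)\,dt-\int_0^T\!\!\int_0^Th(t-s)\,e^{2\alpha\min(t,s)}v(t)^\top w(s)\,ds\,dt. \tag{7}$$

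Since $F,G\ge0$ and $\alpha\ge0$, inequality (3) gives

$$e^{2\alpha\min(t,s)}v(t)^\top w(s)\le e^{2\alpha t}F(y(t))+e^{2\alpha s}G(y(s)). \tag{8}$$

The integral of $h(t-s)$ in either variable is at most $H$. Hence the double integral in (7) is at most

$$H\int_0^Te^{2\alpha t}\big(F(y(t))+G(y(t))\big)dt .$$

By the equality case of (3), this is the first term of (7). $\square$

## 4. Main Analysis Results

Let $\xi=(\eta-\eta_*,\zeta_v,\zeta_w)$. By Assumption 1, the linear part of (2) together with (4) takes the form

$$\dot\xi=\mathcal A(\rho)\xi+\mathcal B(\rho)\begin{bmatrix}u\\e\end{bmatrix},\qquad z=\mathcal C_1(\rho)\xi+\mathcal D_1\begin{bmatrix}u\\e\end{bmatrix}. \tag{9}$$

With its noise term multiplied out and the argument $\rho$ suppressed, the LMI of Datar et al. (2023) is

$$\begin{bmatrix}\mathcal A^\top\mathcal X+\mathcal X\mathcal A+2\alpha\mathcal X&\mathcal X\mathcal B\\ \mathcal B^\top\mathcal X&\lambda\operatorname{blkdiag}(\delta^2I,-I)\end{bmatrix}+\begin{bmatrix}\mathcal C_1^\top\\ \mathcal D_1^\top\end{bmatrix}(P\otimes I)\begin{bmatrix}\mathcal C_1&\mathcal D_1\end{bmatrix}\preceq0. \tag{10}$$

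Equivalently, for all $(\xi,u,e)$, with $\dot\xi$ and $z$ given by (9),

$$2\xi^\top\mathcal X\dot\xi+2\alpha\,\xi^\top\mathcal X\xi+z^\top(P\otimes I)z+\lambda\big(\delta^2\|u\|^2-\|e\|^2\big)\le0. \tag{11}$$

**Theorem 4** (Datar et al., 2023, Theorem 6). *Let $f\in\mathcal S(m,L)$ and let Assumptions 1 and 2 hold. Suppose that $\mathcal X\succ0$, $P\in\mathbb P$, $\alpha>0$ and $\lambda\ge0$ satisfy (10) for every $\rho\in\mathcal P^N$. Then every trajectory of (2) with $\rho(t)\in\mathcal P^N$ on $[0,T]$ satisfies*

$$\|\eta(T)-\eta_*\|\le\sqrt{\operatorname{cond}(\mathcal X)}\;e^{-\alpha T}\,\|\eta(0)-\eta_*\|. \tag{12}$$

*In particular, for $\rho:[0,\infty)\to\mathcal P^N$ there is $\kappa\ge0$ such that $\|y(t)-y_*\|\le\kappa e^{-\alpha t}$ for all $t\ge0$.*

*Proof.* Along the trajectory, the last term of (11) is nonnegative by Assumption 2. Drop it, multiply by $e^{2\alpha t}$ and integrate:

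$$e^{2\alpha T}\xi(T)^\top\mathcal X\xi(T)+J\le\xi(0)^\top\mathcal X\xi(0).$$

Theorem 3 gives $J\ge0$, and $\xi(0)=(\eta(0)-\eta_*,0,0)$, so (12) follows. Finally, $y-y_*=\hat C_G(\rho)(\eta-\eta_*)$, so we may take

$$\kappa=\sup_{\mathcal P}\|C\|\,\sqrt{\operatorname{cond}(\mathcal X)}\,\|\eta(0)-\eta_*\|.\qquad\square$$

From now on, order the entries of $\xi$ agent by agent. This permutation changes neither feasibility nor condition numbers.

**Lemma 5** (Datar et al., 2023, Lemma 7). *Fix $P,\alpha,\lambda$. Some $\mathcal X\succ0$ satisfies (10) on $\mathcal P^N$ if and only if some $\mathcal X_0\succ0$ satisfies the case $N=1$ of (10) on $\mathcal P$. One may then take $\mathcal X=I_N\otimes\mathcal X_0$.*

*Proof.* System (9) does not couple the agents. For $\mathcal X=I_N\otimes\mathcal X_0$, the left side of (11) is therefore the sum of $N$ single-agent forms. Conversely, restrict (11) to vectors $(\xi,u,e)$ supported on the first agent. This gives the single-agent inequality, with $\mathcal X_0$ the first diagonal block of $\mathcal X$. $\square$

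### 4.1 Extension to qLPV vehicles

As in the original, solutions of the qLPV system are assumed to exist.

**Assumption 3.** The parameter is $\rho=g(\eta)$, and there is $c\ge0$ such that $g(\eta)\in\mathcal P^N$ whenever $\|\eta-\eta_*\|\le c$.

**Theorem 6** (Datar et al., 2023, Theorem 8). *Let $f\in\mathcal S(m,L)$ and let Assumptions 1–3 hold. Suppose that $\mathcal X_0\succ0$, $P\in\mathbb P$, $\alpha>0$ and $\lambda\ge0$ satisfy the single-agent LMI on $\mathcal P$. If*

$$\|\eta(0)-\eta_*\|<c\big/\sqrt{\operatorname{cond}(\mathcal X_0)},$$

*then $\|y(t)-y_*\|\le\kappa e^{-\alpha t}$ for some $\kappa\ge0$ and all $t\ge0$.*

*Proof.* By Lemma 5, (10) holds with $\mathcal X=I_N\otimes\mathcal X_0$, which has the same condition number as $\mathcal X_0$. Suppose there were a first time $T$ with $\|\eta(T)-\eta_*\|=c$. Then $\rho\in\mathcal P^N$ on $[0,T]$, and (12) gives $\|\eta(T)-\eta_*\|<c$, a contradiction. Thus $\rho$ stays in $\mathcal P^N$ and Theorem 4 applies. $\square$

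## 5. Conclusions

The convergence theorem of Datar et al. (2023) rests on the pointwise inequality (8), which comes from the fact that a lower tangent paraboloid of $f$ never rises above an upper one. Integrating (8) against the multiplier kernel gives the α-IQC, and integrating the LMI gives the rate. Only the sign and the total mass of the kernel enter this estimate, so it also serves for any other parameterization that enforces those two properties.

## Appendix: The Misprint in the Multiplier Parameterization

This appendix justifies Remark 1 and is not used in the proofs above. It exhibits an unstable loop that satisfies (10) if the first entry of $\Psi$ is taken to be $1$.

We use the strict Kalman–Yakubovich–Popov (KYP) lemma (Rantzer, 1996) in the following form. Let $A$ be Hurwitz, and let $Q(\xi,v)$ be a real quadratic form with $v$ scalar. Suppose its Hermitian extension is negative at $((j\omega I-A)^{-1}B,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $2\xi^\top X(A\xi+Bv)+Q(\xi,v)$ is negative definite for some symmetric $X$.

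**The loop.** Take $N=d=k_p=1$, $\delta=0$ and constant matrices. Write $\sigma=s+1$, fix $\theta<1$ close to $1$, and set

$$\chi(s)=(\sigma-\theta)^3(\sigma+3\theta),\qquad n(s)=\sigma^4-\chi(s)=6\theta^2\sigma^2-8\theta^3\sigma+3\theta^4 .$$

Let $m=\chi(0)/n(0)>0$ and $L=m+1$. The polynomial $\chi-mn$ vanishes at $0$ and tends to $s^3(s+4)$ as $\theta\to1$. It therefore equals $s(s+k_d)a(s)$, with $k_d$ near $4$ and $a$ a monic quadratic.

Choose a second-order vehicle in observable form with $C(sI-A)^{-1}(B_q+sB_p)=n/a$. Assumption 1 holds for every $y_*$ because $n(0)\ne0$. The feedback $u=ky$ gives the characteristic polynomial $\chi+(k-m)n$. For $k=m+0.1$ and $\theta\to1$, this tends to

$$s^4+4s^3+0.6s^2+0.4s+0.1 .$$

The first column of its Routh table is $1,\,4,\,0.5,\,-0.4,\,0.1$, so it has two roots with positive real part. For $\theta$ close to $1$, the function $f(y)=ky^2/2\in\mathcal S(m,L)$ thus gives an unstable loop.

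**The multiplier.** Take $\nu=3$, $H=1$, $P_3=[3\theta\ \ {-3\theta^2}\ \ \theta^3]$ and $P_1=[\varepsilon\ \ 0\ \ 0]$, with $0<\varepsilon\le(1-\theta)^3$. Then (5) holds. With the printed $\Psi$, the frequency-domain expression associated with (6) is

$$P_{i,0}+\frac{P_{i,1}\omega^2+P_{i,2}\omega^4/2}{(1+\omega^2)^2}.$$

This equals $\varepsilon$ for $i=1$ and is at least $3\theta-3\theta^2/4>0$ for $i=3$. By the KYP lemma, (6) is feasible.

**The LMI.** First put $\varepsilon=\alpha=0$ and $e=0$, and regard $v=u-my$ as the input of (9). The state matrix then has characteristic polynomial $\chi\sigma^6$, so it is Hurwitz. Moreover, $z^\top Pz=2v(w-P_3\zeta_w)$, and the transfer function from $v$ to $w-P_3\zeta_w$ is

$$-\frac{\sigma^4}{\chi}\cdot\frac{(\sigma-\theta)^3}{\sigma^3}=-\frac{s+1}{s+1+3\theta}.$$

Its real part is negative on the imaginary axis and at infinity. The KYP lemma gives $\mathcal X$ such that $2\xi^\top\mathcal X\dot\xi+z^\top Pz$ is negative definite in $(\xi,v)$. Setting $v=0$ leaves a strict Lyapunov inequality, so $\mathcal X\succ0$.

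For large $\lambda$, the form (11) is then negative definite in $(\xi,u,e)$, and it remains so for small $\varepsilon,\alpha>0$. With the printed $\Psi$, all hypotheses of the original theorem therefore hold for this unstable loop.
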